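# A Short Convergence Proof for Decentralized Iterative Merging-And-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

DIMAT is a variant of decentralized SGD in which agents permute their neighbors' parameters before averaging them. Saadati et al. (CVPR 2024) bound its mean squared gradient on nonconvex losses by unrolling products of merging matrices and then decoupling two cumulative estimates. We obtain their bound from a one-step induction and one completed square, with smaller constants and a larger range of step sizes. The idea is to follow the projection of the iterates onto a subspace that merging fixes and to which the gradient is tangent. The original proof assumes that merging preserves the network average. Ours works under that assumption, and also without it when the permutations are symmetries of the loss, as those produced by activation matching are. If neither property is assumed, the bound is false.

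## 1. Introduction

In decentralized learning, agents alternate local gradient steps with averaging over their neighbors. Two neural networks can list the same hidden units in different orders, so Saadati et al. [1] proposed aligning the models before each average. Their main result [1, Theorem 2] states that the resulting method, DIMAT-SGD, keeps the linear speedup of decentralized SGD.

Their proof expands the disagreement between agents over the entire history of the run. It bounds the resulting matrix products, treats noise and drift separately, and sums over time. This leaves a cumulative gradient term, which a second step-size condition absorbs. The proof also treats the network average as unchanged by merging, although permutations can move it.

We avoid these steps by measuring disagreement from a suitable subspace. This paper makes three contributions.

- We prove the bound of [1] by a short, self-contained argument. It needs no matrix products, geometric series, reabsorbed gradient term or tuned Lyapunov function (Table 1).
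- The same argument covers merges that move the average, provided that the permutations leave the loss invariant.
- We state the conditions that [1] uses outside its theorem statement, and show by examples that the bound fails without them.

| Analysis | Control of disagreement | Gradient term to reabsorb | Needs a preserved average |
|---|---|---|---|
| Saadati et al. [1] | unrolled products, summed over time | yes | yes |
| Koloskova et al. [4] | recursion over windows, summed over time | yes | yes |
| Vlaski and Sayed [5] | fourth-moment recursion in a Jordan basis | no | yes (weighted) |
| This paper | one-step induction | no | no |

*Table 1. Structure of the proofs. References [4, 5] concern decentralized SGD without permutations, under their own hypotheses.*

## 2. Related Work

**Decentralized Learning:** Telescoping the smoothness inequality is the standard analysis of nonconvex SGD [2]. Lian et al. [3] combined it with a disagreement estimate to obtain linear speedup on networks. Koloskova et al. [4] extended this scheme to changing topologies and local updates. Closest to our argument, Vlaski and Sayed [5] use Jensen's inequality in a one-step recursion and bound the disagreement independently of the gradient norm. They assume bounded fourth moments and pairwise bounded heterogeneity, and their bound has an asymptotic remainder. See also the consensus bound of Li and Wai [6, Lemma 10]. Yu et al. [7], whose analysis [1] adapts, control the spread of the local gradients in their Lemma 2. Our one-line estimate (9) replaces that lemma. Takezawa et al. [8] recently obtained a sharper noise term for a fixed mixing matrix through a more elaborate recursion.

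The scheme of disagreement plus descent, and the Jensen step, come from this literature. For average-preserving mixing, our proof is a streamlined form of that scheme. What we add is the choice of reference point and the identity (11), which together make it work for DIMAT.

**Model Merging and Symmetry:** DIMAT uses the activation matching of Ainsworth et al. [9]. The gradient of an invariant function is tangent to the fixed subspace of its symmetries. This fact is classical [10] and familiar for neural networks [11]. Combination matrices that contract toward a general subspace appear in the work of Nassif et al. [12] on constrained learning.

## 3. Methodology

### 3.1 Preliminaries: Activation Matching

Activation matching reorders the hidden units of a network together with their incoming and outgoing weights. It acts on the parameter vector by a permutation matrix $P$ and does not change the function that the network computes. Hence $P$ is a *symmetry* of the loss: $f(Px)=f(x)$ for all $x$. We use no other property of the matching.

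### 3.2 Problem Formulation

The $N$ agents minimize
$$f(x)=\frac1N\sum_{i=1}^N f^i(x),\qquad f^i(x)=\mathbb E_{\xi\sim\mathcal D_i}F^i(x;\xi),\qquad x\in\mathbb R^d,$$
where $f^*=\inf f>-\infty$.

For stacked vectors $X=(x^1,\dots,x^N)$ we use the inner product $\langle X,Y\rangle=\frac1N\sum_i\langle x^i,y^i\rangle$, and we **identify $x\in\mathbb R^d$ with $(x,\dots,x)$**. This identification preserves norms. The average $JX=\frac1N\sum_i x^i$ is then the orthogonal projection onto $\mathbb R^d$. We write $\mathbf 1$ for the all-ones vector and set
$$H(X)=\big(\nabla f^1(x^1),\dots,\nabla f^N(x^N)\big).$$
Thus $JH(x)=\nabla f(x)$ for $x\in\mathbb R^d$.

### 3.3 Algorithmic Framework

Let $\Pi=(\pi_{ij})$ be a doubly stochastic mixing matrix. As in the analysis of [1], merging takes place at every step:
$$x^i_{k+1}=\sum_j\pi_{ij}P_k^{ij}x_k^j-\alpha g_k^i .$$
Let $M_k$ be the matrix with blocks $\pi_{ij}P_k^{ij}$, which [1] denotes by $\mathbf{WP}_k$. In stacked form,
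$$X_{k+1}=M_kX_k-\alpha G_k,\qquad X_1=x_0\in\mathbb R^d. \tag{1}$$
The analysis in [1] takes $x_0=0$. We write $\bar x_k=JX_k$.

The matrix $M_k$ may depend on the current models and on the past. Let $\mathbb E_k$ denote expectation conditional on this information, including $M_k$. Given this information, the $g_k^i$ are independent stochastic gradients with means $\nabla f^i(x_k^i)$.

## 4. Main Results

### 4.1 Assumptions

The following are Assumptions 1 and 3 of [1]. All proofs are in the Supplementary Material.

**Assumption 1.** Each $\nabla f^i$ is $L$-Lipschitz. For all $i$ and $x$,
$$\mathbb E\|\nabla F^i(x;\xi)-\nabla f^i(x)\|^2\le\sigma^2,\qquad \frac1N\sum_{j=1}^N\|\nabla f^j(x)-\nabla f(x)\|^2\le\kappa^2 .$$

Fix $0<\rho'<1$ and put $\delta=1-\sqrt{\rho'}$.

**Assumption 2.** Each $M_k$ is symmetric and doubly stochastic. Its eigenvalues $1=\lambda_1\ge\dots\ge\lambda_{dN}$ satisfy $\max\{|\lambda_2|,|\lambda_{dN}|\}\le\sqrt{\rho'}$.

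### 4.2 Convergence Analysis

**Theorem 1.** *Let Assumption 1 hold, together with any one of the following.*

- **(a)** *Assumption 2 holds, $x_0=0$, and the $P_k^{ij}$ are symmetries of $f$.*
- **(b)** *Assumption 2 holds, and $JM_kX_k=JX_k$ along the run.*
- **(c)** *Some subspace $V\subseteq\mathbb R^d$ contains $x_0$ and satisfies $\nabla f(V)\subseteq V$, and the orthogonal projection $Q$ of the stacked space onto $V$ satisfies $QM_k=M_kQ=Q$ and $\|M_k-Q\|_{\rm op}\le\sqrt{\rho'}$ for all $k$.*

*If $0<\alpha\le\delta/(4L)$, then for every $K\ge1$,*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\bar x_k)\|^2\le\frac{2(f(x_0)-f^*)}{\alpha K}+\frac{16\alpha^2\sigma^2L^2}{9\delta}+\frac{64\alpha^2\kappa^2L^2}{27\delta^2}+\frac{L\alpha\sigma^2}{N}. \tag{2}$$
*In particular,*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\bar x_k)\|^2\le\frac{2(f(x_0)-f^*)}{\alpha K}+\frac{4\alpha^2\sigma^2L^2}{1-\rho'}+\frac{16\alpha^2\kappa^2L^2}{(1-\sqrt{\rho'})^2}+\frac{L\alpha\sigma^2}{N}. \tag{3}$$

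**Remark 1 (relation to the original statement).** Inequality (3) is exactly the conclusion of [1, Theorem 2], where it is stated for the smaller range
$$\alpha\le\min\Big\{\frac{\delta}{4\sqrt2L},\ \frac{\sqrt{\delta^4+64\delta^2}-\delta^2}{32L}\Big\}.$$
Case (a) is the setting that [1] describes, since its permutations come from activation matching. Case (b) is the setting that its proof uses, since that proof substitutes $\bar x_{k+1}-\bar x_k=-\alpha JG_k$.

Cases (b) and (c) do not use the block form of $M_k$. One might read $\mathbf{WP}_k$ literally as $\Pi\otimes I_d$ times a $dN\times dN$ permutation matrix. That product has at least $d$ singular values equal to $1$. Assumption 2 then forces $d=1$, and (b) holds automatically.

**Remark 2 (the role of case (c)).** Assumption 2 is restrictive because it makes the eigenvalue $1$ simple. This excludes plain averaging when $d\ge2$. It also excludes layerwise matching of multilayer networks, which fixes the indicator vector of each layer. Case (c) asks for a spectral gap only off the fixed directions. Taking $V=\mathbb R^d$ gives the usual consensus condition, and so covers ordinary decentralized SGD. One may also take $V$ to be the fixed subspace of a group of symmetries of $f$.

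Substituting a step size into (3) recovers [1, Corollary 1].

**Corollary 1.** *In the setting of Theorem 1, if $\alpha=\sqrt{N/K}$ and $K\ge16NL^2/\delta^2$, then*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\bar x_k)\|^2=\mathcal O\Big(\frac1{\sqrt{NK}}+\frac{N}{(1-\rho')K}+\frac{N}{(1-\sqrt{\rho'})^2K}\Big).$$

The statement printed in [1] lists only Assumptions 1 and 2. Detached from the setting of that paper it is false, so some further condition in Theorem 1 is unavoidable.

**Proposition 1.** *Under Assumptions 1 and 2, inequality (3) can fail for arbitrarily small $\alpha$ in each of these situations:*

1. *$x_0=0$, but the permutations are not symmetries of $f$;*
2. *the permutations are symmetries of $f$, but $x_0\ne0$.*

## 5. Conclusions

The DIMAT-SGD bound follows from two properties of one subspace: merging contracts toward it, and the gradient of the loss is tangent to it. The first gives a one-step recursion for the distance to the subspace. The second removes the gradient from that recursion and gives descent for the projected iterate. We have not treated the momentum and Adam variants of [1].

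# Supplementary Material

## A. Additional Analysis

### A.1 The Invariant Subspace

The three cases of Theorem 1 enter only through the following lemma.

**Lemma 1.** *In each case there is a subspace $V\subseteq\mathbb R^d$, with $x_0\in V$ and $\nabla f(V)\subseteq V$, whose orthogonal projection $Q$ satisfies*
$$QM_kX_k=QX_k,\qquad \|M_kX_k-QX_k\|\le\sqrt{\rho'}\,\|X_k-QX_k\|. \tag{4}$$

*Proof.* Under Assumption 2, the spectral theorem gives (4) for the projection $Q_0$ onto $\mathbb R\mathbf 1$.

(a) Take $V=\mathbb R\mathbf 1$ and let $v\in V$. Each $P=P_1^{ij}$ fixes $v$, so differentiating $f(Px)=f(x)$ at $v$ shows that $P$ fixes $\nabla f(v)$. The rows of $\Pi$ sum to $1$, so $M_1$ also fixes $\nabla f(v)$. Since the eigenvalue $1$ is simple, $\nabla f(v)\in V$.

(b) Take $V=\mathbb R^d$ and $Q=J$. Put $c=\|\bar x_k-Q_0X_k\|^2$. Both $X_k$ and $M_kX_k$ have average $\bar x_k$. By Pythagoras, the inequality for $Q_0$ therefore reads
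$$\|M_kX_k-\bar x_k\|^2+c\le\rho'\big(\|X_k-\bar x_k\|^2+c\big).$$
This implies (4), because $\rho'c\le c$.

(c) Use $M_kX_k-QX_k=(M_k-Q)(X_k-QX_k)$. ∎

### A.2 Proof of Theorem 1

Write $G_k=H(X_k)+\Xi_k$, so that $\mathbb E_k\Xi_k=0$. In the notation of Section 3.2, Assumption 1 and independence across agents give
$$\|H(X)-H(Y)\|\le L\|X-Y\|,\qquad \|H(x)-\nabla f(x)\|\le\kappa, \tag{5}$$
$$\mathbb E_k\|\Xi_k\|^2\le\sigma^2,\qquad \mathbb E_k\|J\Xi_k\|^2\le\sigma^2/N. \tag{6}$$
By induction, every $X_k$ has a finite second moment, so all expectations below are finite.

Take $V$ and $Q$ from Lemma 1, and put $z_k=QX_k$ and $e_k=\|X_k-z_k\|$. Then $z_1=x_0$ and $e_1=0$. By (4), the update (1) splits into
$$z_{k+1}=z_k-\alpha QG_k, \tag{7}$$
$$X_{k+1}-z_{k+1}=(M_kX_k-z_k)-\alpha(I-Q)G_k. \tag{8}$$

**Step 1: the iterates stay near $V$.** Since $\nabla f(z_k)\in V$, (5) gives
$$\|(I-Q)H(X_k)\|\le\|H(X_k)-\nabla f(z_k)\|\le Le_k+\kappa. \tag{9}$$
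Let $\gamma=3\delta/4$, so that $\sqrt{\rho'}+\alpha L\le1-\gamma$. By (4) and (9), the conditional mean of (8) has norm at most $(1-\gamma)e_k+\alpha\kappa$. By (6), its conditional variance is at most $\alpha^2\sigma^2$. Hence
$$\mathbb E_ke_{k+1}^2\le\Big((1-\gamma)e_k+\gamma\,\frac{\alpha\kappa}{\gamma}\Big)^2+\alpha^2\sigma^2\le(1-\gamma)e_k^2+\gamma B,\qquad B:=\frac{\alpha^2\sigma^2}{\gamma}+\frac{\alpha^2\kappa^2}{\gamma^2},$$
where the second inequality is convexity of the square. Since $e_1=0$, induction gives $\mathbb Ee_k^2\le B$ for all $k$.

**Step 2: the projection descends.** Put $a=\nabla f(z_k)$, $b=\nabla f(\bar x_k)$ and $h=JH(X_k)$. Since $a\in V$ and $Q=QJ$, we have $\langle a,QG_k\rangle=\langle a,JG_k\rangle$ and $\|QG_k\|\le\|JG_k\|$. Smoothness of $f$, together with (6), (7) and $\alpha L\le\frac14$, gives
$$\frac2\alpha\big(f(z_k)-\mathbb E_kf(z_{k+1})\big)\ge2\langle a,h\rangle-\frac14\|h\|^2-\frac{L\alpha\sigma^2}{N}. \tag{10}$$
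Now complete the square:
$$2\langle a,h\rangle-\frac14\|h\|^2=\|b\|^2-\|h-b\|^2-\frac43\|a-b\|^2+\frac34\Big\|h+\frac43(a-b)\Big\|^2. \tag{11}$$
By (5), $\|h-b\|\le L\|X_k-\bar x_k\|$ and $\|a-b\|\le L\|\bar x_k-z_k\|$. By Pythagoras, $\|X_k-\bar x_k\|^2+\|\bar x_k-z_k\|^2=e_k^2$. So (11) is at least $\|b\|^2-\frac43L^2e_k^2$. Taking expectations in (10) and using Step 1,
$$\mathbb E\|\nabla f(\bar x_k)\|^2\le\frac2\alpha\,\mathbb E\big[f(z_k)-f(z_{k+1})\big]+\frac43L^2B+\frac{L\alpha\sigma^2}{N}.$$

Average over $k=1,\dots,K$. The differences telescope to at most $f(x_0)-f^*$, which gives (2). Finally, (3) follows from $1-\rho'\le2\delta$, $\frac{32}{9}\le4$ and $\frac{64}{27}\le16$. ∎

### A.3 Proof of Proposition 1

This subsection is not needed for Theorem 1.

Take $N=3$, $d=2$ and $\pi_{ij}=\frac13$. Let $P^{12}=P^{21}$ swap the two coordinates, and let all other $P^{ij}$ be the identity. Use the resulting symmetric, doubly stochastic matrix $M$ at every step.

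On stacks of multiples of $(1,1)$, $M$ acts as $\Pi$, with eigenvalues $1,0,0$. On stacks of multiples of $(1,-1)$, it acts as $\frac13(2I-ww^\top)$ with $w=(1,1,-1)^\top$, whose eigenvalues are $\frac23,\frac23,-\frac13$. Thus Assumption 2 holds with $\sqrt{\rho'}=\frac23$.

In both examples, all agents have the same loss and use exact gradients. Assumption 1 therefore holds with arbitrarily small $\sigma,\kappa>0$.

1. Let $f(x)=\frac12\|x-u\|^2$ with $u=(1,-1)/\sqrt2$, and take $x_0=0$ and $\alpha\le\frac1{12}$. Then $X_{k+1}=(M-\alpha I)X_k+\alpha u$. The iterates stay orthogonal to $\mathbf 1$, so $\|X_{k+1}\|\le(\frac23+\alpha)\|X_k\|+\alpha$. By induction $\|X_k\|\le\frac13$, and hence $\|\nabla f(\bar x_k)\|=\|\bar x_k-u\|\ge\frac23$ for every $k$. The right side of (3) tends to $0$ as $K\to\infty$ and $\sigma,\kappa\to0$.

2. Let $f(s,t)=\cos(s-t)$, which is invariant under the swap, and start at its minimizer $x_0=(\frac\pi2,-\frac\pi2)$. Then $X_2=(\frac13x_0,\frac13x_0,x_0)$. Merging has moved the average to $\bar x_2=\frac59x_0$, where the gradient is nonzero. For $K=2$, the left side of (3) is a positive constant, while the right side tends to $0$ as $\sigma,\kappa\to0$. ∎
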